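# THE PRICE OF BOUNDED INFLUENCE IN ADDITIVE REGRESSION WITH KNOWN DESIGN AND SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract*: When the design density is known, linear marginal integration estimates one component of an additive regression at the univariate rate, however rough or high dimensional the other components are. Its influence, however, is unbounded. We compute the price of making it robust. The number of regressors is fixed, and their density is known and bounded above and below. The errors are conditionally symmetric with $q\ge2$ moments, and their law may vary arbitrarily with the regressors. Let $\alpha$ be the smoothness of the component of interest, and $s$ the smallest ratio of smoothness to dimension among the other components. With a fraction $n^{-\zeta}$ of outliers, either in Huber's model or placed by an adversary, the pointwise minimax rate is $n^{-\gamma^*+o(1)}$, where

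$$\gamma^*=\min\left\{\frac{\alpha}{2\alpha+1},\ \frac{\alpha\zeta}{\alpha+1},\ \frac{s+\vartheta\zeta}{1+\vartheta(1+1/\alpha)}\right\},\qquad \vartheta=\frac{q+\sqrt{q^2+4qs}}2 .$$

The third term is a curse of dimensionality caused by the outliers. We also find the smallest influence that is compatible with a given accuracy. Up to arbitrarily small powers of $n$, bounded influence and the univariate rate can be combined if and only if $s\ge\alpha/(2\alpha+1)$.

*Short Running Title.* The Price of Bounded Influence

*Key words and phrases*: additive model, gross error model, influence function, M estimator, marginal integration, minimax rate.

## 1. Introduction

The appeal of additive models is that a component can be estimated as accurately as a univariate regression function (Stone 1985). We consider the model

$$Y=m(\mathbf X)+e,\qquad m(\mathbf x)=m_1(x_1)+\sum_{b=2}^{B}m_b(\mathbf x_{(b)}),\tag{1}$$

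where the regressors $x_2,\dots,x_d$ are divided into disjoint blocks $\mathbf x_{(b)}$ of sizes $d_b$. Blocks of size one give the classical additive model. With $B=2$ only the effect of $x_1$ is separated, as in Fan, Härdle and Mammen (1998). The function $m_1$ has smoothness $\alpha$, the function $m_b$ has smoothness $\beta_b$, and

$$s=\min_{b\ge2}\beta_b/d_b .$$

Marginal integration (Tjøstheim and Auestad 1994, Linton and Nielsen 1995) recovers $m_1$ by averaging out the other regressors. If the design density is known, this can be done by weighting the observations. The rate $n^{-\alpha/(2\alpha+1)}$ is then reached for every $s$. See Hengartner and Sperlich (2005) for smooth unknown densities.

Tamine, Härdle and Yang (2002) showed that the influence of marginal integration is unbounded in the response. For conditionally symmetric errors, they obtained bounded influence by integrating an M smoother. Their asymptotic theory requires more than $2d+1$ derivatives of the joint density. The earlier proposal of Bianco and Boente (1998) requires independence assumptions. Boente and Martínez (2017) reach the univariate rate with homoscedastic errors and at least $d$ derivatives of the other components; see also Kong, Linton and Xia (2010). These works leave a basic question open. Does robustness itself bring the dimension back, or is this a defect of the particular estimators?

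We answer this question for a known design and conditionally symmetric errors with $q\ge2$ moments, whose law may depend arbitrarily on the regressors. Let $\vartheta$ be the positive root of

$$\vartheta^2=q(\vartheta+s).\tag{2}$$

To reach accuracy $n^{-\gamma}$, the influence of a single observation must exceed its univariate order by the factor $n^{(\gamma-s)_+/\vartheta+o(1)}$, and this factor is enough (Theorem 1). The minimax exponent under gross errors is determined in Theorem 2. The lower bounds hold for every admissible design, including the uniform one, and use only scale mixtures of normal errors.

The mechanism is as follows. A bounded score discounts large residuals. This biases the estimate if the probability of a large error oscillates together with the other components. The bias can be repaired by consulting a very close neighbour of each discounted observation. Such neighbours are rare, so they receive large weights, and their own residuals must be cut at a lower level. The repair then needs a repair. Equation (2) is the fixed point of this cascade.

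For estimating a whole regression function or a density, the minimax risk under contamination is typically the larger of the uncontaminated risk and a term that depends only on the contamination fraction. See Du et al. (2018), Liu and Gao (2019) and Li and Neykov (2026). The general lower bound of Chen, Gao and Ren (2018) has this form, with the total variation modulus of continuity of Donoho and Liu (1988) as second term. In our problem that bound can be too small by a power of $n$. Contamination and sample size are also known to interact in high dimensional mean testing (Canonne et al. 2023). The threshold $s=\alpha/(2\alpha+1)$ appears in Wahl (2014), where exceeding it is sufficient for least squares under a rough unknown design.

Our corrections are U-statistics in the spirit of the higher order influence functions of Robins et al. (2008). Correlating two rough functions to obtain a lower bound goes back to Robins et al. (2009). Aronow and Lopatto (2026) use Poisson samples, moment matching of fixed order, and smooth weights whose squares sum to one, and so do we. What we add is the cascade of truncation levels and resolutions, a least favourable prior that mirrors it, and a way to remove a discrepancy between cumulants by independent contamination.

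Section 2 describes the trade-off between influence and accuracy. Section 3 presents the estimator and the minimax rates under gross errors. Section 4 gives an illustration and states the limits of the results. The proofs are in the Appendix.

## 2. Influence and accuracy of marginal integration

### 2.1 The model and the linear estimator

Let $\mathcal P$ be the set of laws of $(\mathbf X,Y)$ that satisfy the following assumptions. All constants in them are fixed.

- **(A1)** $\mathbf X$ has a known density $f$ on $[0,1]^d$, bounded above and away from zero.
- **(A2)** Model (1) holds with $B\ge2$. The functions $m_1$ and $m_b$ lie in Hölder balls of radius $L$ and orders $\alpha>0$ and $\beta_b>0$.
- **(A3)** Given $\mathbf X$, the error $e$ is symmetric about zero and $E(|e|^q\mid\mathbf X)\le M$, where $2\le q<\infty$.

The uncontaminated sample consists of $n$ independent observations. For a fixed $x^\circ\in(0,1)$, the target is

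$$\Gamma=\int m(x^\circ,\mathbf x_{-1})f_{-1}(\mathbf x_{-1})\,d\mathbf x_{-1},$$

where $f_{-1}$ is the density of $(X_2,\dots,X_d)$. Under the usual centring of the other components, $\Gamma=m_1(x^\circ)$.

Let $W$ be a bounded kernel on $[-1,1]$ of order at least $\alpha$, and put

$$w(\mathbf x)=h^{-1}W\{(x_1-x^\circ)/h\}\,f_{-1}(\mathbf x_{-1}).$$

The linear estimator $n^{-1}\sum_i w(\mathbf X_i)Y_i/f(\mathbf X_i)$ has bias $O(h^\alpha)$ and variance $O(1/(nh))$. Its best rate exponent is

$$\gamma_1=\frac{\alpha}{2\alpha+1},$$

which does not involve $s$.

### 2.2 The smallest possible influence

The *sensitivity* $\operatorname{Sen}(\hat\Gamma)$ is the largest change in $\hat\Gamma$ that can be caused by replacing one observation, over all samples. For an average of influence terms, $n\operatorname{Sen}$ is the range of the influence function. The smoothed influence function of a kernel M estimator has order $1/h$, so the univariate benchmark for the sensitivity is $1/(nh)$.

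**Theorem 1.** *Assume (A1) to (A3). Let $0<\gamma\le\gamma_1$, $h=n^{-\gamma/\alpha}$ and*

$$t=(\gamma-s)_+/\vartheta .$$

*(i) For every $\iota>0$ there is an estimator such that $\hat\Gamma-\Gamma=O_p(n^{-\gamma})$ uniformly over $\mathcal P$, and $\operatorname{Sen}(\hat\Gamma)\le n^{t+\iota}/(nh)$ for large $n$.*

*(ii) If $\sup_{\mathcal P}P(|\hat\Gamma-\Gamma|>r_n)\le1/4$ for some $r_n=n^{-\gamma+o(1)}$, then $\operatorname{Sen}(\hat\Gamma)\ge n^{t-o(1)}/(nh)$.*

Thus, if $s<\gamma_1$, no estimator combines the univariate rate with univariate influence. This holds for every finite number $q\ge2$ of moments. It does not contradict Tamine, Härdle and Yang (2002), whose smoothness assumptions exclude this range.

## 3. Estimation under gross errors

### 3.1 Contamination models

Let $\varepsilon=n^{-\zeta}$ with $\zeta>0$. We consider three models.

- **(H)** *Huber's (1964) model.* The observations are independent with law $(1-\varepsilon)P+\varepsilon Q$, where $P\in\mathcal P$ and $Q$ is arbitrary.
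- **(R)** *Replacement.* An adversary sees a sample from $P$ and replaces at most $n\varepsilon$ observations.
- **(Y)** *Response contamination.* Independently for each $i$, the response is replaced with probability $\pi(\mathbf X_i)$ by a draw from an arbitrary law depending on $\mathbf X_i$. Here $E\pi(\mathbf X)\le\varepsilon$.

In each model, the minimax risk is the infimum of the numbers $r$ for which some estimator has error at most $r$ with probability at least $3/4$, for all $P\in\mathcal P$ and all permitted contaminations. We denote these risks by $\mathcal R_n^H$, $\mathcal R_n^R$ and $\mathcal R_n^Y$.

### 3.2 Estimation procedure

Fix $\gamma\le\gamma_1$ and $\iota\in(0,1/4)$. Put $h=n^{-\gamma/\alpha}$, $\bar s=\min(s,\gamma)$ and $J=\lceil1/\iota\rceil$. Note that $\bar s<1/2$.

Let $\Psi$ be an odd, bounded score with two bounded continuous derivatives, such that $\Psi(u)=u$ for $|u|\le1$. Write $\Psi_T(u)=T\Psi(u/T)$.

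At *resolution* $K$, the domain of each component, including $m_1$, is cut into the smallest number of equal dyadic cubes that is at least $K$. Consider the additive functions whose components are polynomials on these cubes, of a fixed degree not less than $\alpha$ and all $\beta_b$. Let $P_K$ be the orthogonal projection on this space in $L^2([0,1]^d)$, and let $P_K(\mathbf x,\mathbf x')$ be its kernel.

A *schedule* consists of levels $T_0,\dots,T_J\ge n^\iota$ and resolutions $K_1,\dots,K_J$ such that

$$n\le K_j\le nT_{j-1}^2,\qquad (T_0\cdots T_{j-1})^{-q}K_j^{-\bar s}\le n^{-\gamma}\qquad(1\le j\le J).\tag{3}$$

Split the indices into $2J+1$ disjoint folds of size $n'=\lfloor n/(2J+1)\rfloor$. The estimator has three steps.

- **Trimming.** Discard an observation if $\mathbf X_i\notin[0,1]^d$, or if one of its cubes at resolution $n$ contains more than $\log n$ observations. Discarded observations are omitted from all sums.

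- **Pilot.** Start from $\tilde m=0$. Use $J$ of the folds, one after the other, for the update
$$\tilde m(\mathbf x)\leftarrow\tilde m(\mathbf x)+\frac1{n'}\sum_i\frac{P_{\sqrt n}(\mathbf x,\mathbf X_i)}{f(\mathbf X_i)}\,\Psi_{n^\iota}\{Y_i-\tilde m(\mathbf X_i)\}.$$

- **Cascade.** Call the other folds $I_0,\dots,I_J$. Put $U_i=Y_i-\tilde m(\mathbf X_i)$ and $\hat\Delta_{J+1}=0$. For $j=J,\dots,0$ and $i\in I_j$, let
$$Z_i=\Psi_{T_j}(U_i)+\{1-\Psi'_{T_j}(U_i)\}\,\hat\Delta_{j+1}(\mathbf X_i),$$
and for $j\ge1$ let
$$\hat\Delta_j(\mathbf x)=\frac1{n'}\sum_{i\in I_j}\frac{P_{K_j}(\mathbf x,\mathbf X_i)}{f(\mathbf X_i)}Z_i .$$

The estimator is

$$\hat\Gamma=\int w\tilde m+\frac1{n'}\sum_{i\in I_0}\frac{w(\mathbf X_i)}{f(\mathbf X_i)}Z_i .$$

The *geometric schedule* is defined as follows. With $t$ as in Theorem 1, put

$$\varrho=\frac{s}{s+\vartheta},\qquad t_j=t\varrho^j,\qquad \ell_j=t_{j-1}-t_j,\qquad T_j=n^{t_j+\iota},\qquad K_j=n^{1+\ell_j}.$$

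By (2), $1-\varrho=q/\vartheta$. Hence

$$s\ell_j=\vartheta t_j,\qquad \sum_{i=1}^j\ell_i=t-t_j,\qquad q\sum_{i<j}t_i=\vartheta(t-t_j).\tag{4}$$

If $\gamma>s$, this gives $q\sum_{i<j}t_i+s(1+\ell_j)=\gamma$, so (3) holds. If $\gamma\le s$, then $t=0$ and (3) is immediate.

### 3.3 Asymptotic analysis

**Lemma 1.** *Under (A1) to (A3), for every schedule, $\hat\Gamma-\Gamma=O_p(n^{-\gamma})$ uniformly over $\mathcal P$.*

**Lemma 2.** *Under (A1), for the geometric schedule, $\operatorname{Sen}(\hat\Gamma)\le n^{t+3\iota}/(nh)$ for large $n$.*

Define

$$\gamma_2=\frac{\alpha\zeta}{\alpha+1},\qquad \gamma_3=\frac{s+\vartheta\zeta}{1+\vartheta(1+1/\alpha)},\qquad \gamma^*(\zeta)=\min(\gamma_1,\gamma_2,\gamma_3).$$

The number $\gamma_3$ is the average of $s$ and $\gamma_2$ with weights $1$ and $\vartheta(1+1/\alpha)$. Our main result is the following.

**Theorem 2.** *Under (A1) to (A3), for every $\zeta>0$,*

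$$\mathcal R_n^H=n^{-\gamma^*(\zeta)+o(1)}\qquad\text{and}\qquad \mathcal R_n^R=n^{-\gamma^*(\zeta)+o(1)}.$$

Solving $\gamma^*(\zeta)=\gamma_1$ gives the number of outliers that can be tolerated.

**Corollary 1.** *Under (A1) to (A3), in models (H) and (R), the rate $n^{-\gamma_1+o(1)}$ is attainable with $n^{1-\zeta}$ outliers if and only if*

$$1-\zeta\le\gamma_1-(\gamma_1-s)_+/\vartheta .$$

**Remark.** The total variation modulus of $\Gamma$ over $\mathcal P$ is $O(\varepsilon^{\alpha/(\alpha+1)})$ for every $s$; see A.1. So when $\gamma_3<\min(\gamma_1,\gamma_2)$, the minimax risk exceeds both the uncontaminated risk and the modulus by a power of $n$.

Outliers among the regressors have bounded influence even on linear marginal integration, and may therefore seem harmless. But our lower bound in model (H) plants small clusters of regressor values. The next result shows that the loss is strictly smaller in model (Y), where the regressors are left alone. For a related contrast in linear regression, see Diakonikolas et al. (2026).

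**Theorem 3.** *Assume (A1) to (A3). Let $\gamma_3'$ be defined as $\gamma_3$, with $q+2s$ in place of $\vartheta$. Then $\mathcal R_n^Y\le n^{-\min(\gamma_1,\gamma_2,\gamma_3')+o(1)}$. This exponent is strictly larger than $\gamma^*$ whenever $\gamma_3<\min(\gamma_1,\gamma_2)$.*

## 4. An illustration

Let $B=2$, $\alpha=\beta_2=2$ and $q=2$, so that $s=2/d_2$ and $\vartheta=1+\sqrt{1+2s}$. Without outliers the rate is $n^{-2/5}$ in every dimension. If $m_2$ were known, this rate would survive $n^{2/5}$ outliers. The table is computed from Theorem 2.

| $d_2$ | $\le5$ | 6 | 10 | 20 | limit |
|---|---|---|---|---|---|
| Exponent of the number of outliers tolerated at rate $n^{-2/5}$ | 0.400 | 0.371 | 0.308 | 0.257 | 0.200 |
| Rate exponent with $n^{2/5}$ outliers | 0.400 | 0.385 | 0.353 | 0.328 | 0.300 |

There is no loss in the exponent if $s\ge1/2$, for instance if all components are univariate and Lipschitz. The loss also tends to zero as $q\to\infty$.

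The results have the following limits. The lower bounds remain valid for an unknown design, but the upper bounds use $f$, and the tuning uses the model parameters. The lower bounds use error laws that vary with $\mathbf x$, and we make no claim that they hold for errors independent of $\mathbf X$. We determine exponents, not logarithmic factors. We do not know the exact exponent in model (Y).

## Appendix

### A.1 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for large $n$, with $C$ independent of $n$ and of $P\in\mathcal P$. We put $\eta_j=T_j^{-q}$.

The kernel $P_K$ is the sum of the $B$ kernels of the individual components, minus $B-1$. Each of these is $O(K)$, and vanishes unless its two arguments lie in the same cube. Since $\alpha>\gamma$, it follows that

$$\sup_{\mathbf x}\int|P_K(\mathbf x,\cdot)|\lesssim1,\qquad \sup_{\mathbf x}\int P_K(\mathbf x,\cdot)^2\lesssim K,\qquad \|m-P_Km\|_\infty\lesssim K^{-\bar s}.\tag{A.1}$$

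Also $\|w\|_1\lesssim1$, $\|w\|_\infty\lesssim1/h$ and $|\int wm-\Gamma|\lesssim h^\alpha$.

Condition on $\mathbf X$, and let $U=e+\Delta$ with $|\Delta|\le T/2$. By symmetry, $E\Psi_T(U-\Delta)=0$. The function $\Psi_T$ is the identity between $e$ and $U$ unless $|e|>T/2$, an event of probability $O(T^{-q})$. A Taylor expansion at $U$ gives

$$\Delta=E\Psi_T(U)+\Delta\,E\{1-\Psi_T'(U)\}+O(\Delta^2T^{-q-1}).\tag{A.2}$$

Moreover $E|1-\Psi_T'(U)|^a\lesssim T^{-q}$ for $a=1,2$, and $E\Psi_T(U)^2\lesssim1+\Delta^2$.

To verify the Remark, take $P,P'\in\mathcal P$ at total variation distance at most $\varepsilon$. Apply (A.2) to $U=Y-m'(\mathbf x)$, with $T$ a large constant. The conditional mean of $\Psi_T(U)$ is zero under $P'$, and has modulus at least $|m-m'|(\mathbf x)/2$ under $P$. Hence $\|m-m'\|_1\lesssim\varepsilon$, and $|\Gamma-\Gamma'|\lesssim h^\alpha+\varepsilon/h$. Now take $h=\varepsilon^{1/(\alpha+1)}$.

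### A.2 Proof of Lemma 1

There are $O(n)$ cubes at resolution $n$, each with $O(1)$ expected observations. With probability tending to one nothing is trimmed, so we analyse the untrimmed estimator.

*Pilot.* Let $\Delta=m-\tilde m$. By (A.2), the conditional mean of the updated pilot is $P_{\sqrt n}m+O(n^{-q\iota}\|\Delta\|_\infty)$. Apply Bernstein's inequality to its $O(\sqrt n)$ local coefficients. With probability tending to one, its random part has supremum norm

$$O\left(n^{-1/4}\sqrt{\log n}+n^{\iota-1/2}\log n\right)=o(n^{-\bar s/2}).$$

After $J$ updates, therefore, $\|\Delta\|_\infty\lesssim n^{-\bar s/2}$. We condition on such a pilot. The spaces are nested, so $\Delta-P_{K_j}\Delta=m-P_{K_j}m$.

*Bias.* For $i\in I_j$, let $a_j=\sup_{\mathbf x}|E(Z_i\mid\mathbf X_i=\mathbf x)-\Delta(\mathbf x)|$. By (A.2) and the independence of the folds,

$$a_j\lesssim\eta_j\left(\|E\hat\Delta_{j+1}-\Delta\|_\infty+n^{-\bar s}/T_j\right).$$

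In particular $a_J\lesssim\eta_J$. For $j<J$, (A.1) gives $\|E\hat\Delta_{j+1}-\Delta\|_\infty\lesssim K_{j+1}^{-\bar s}+a_{j+1}$. The first part of (3), with $\bar s<1/2$, gives $n^{-\bar s}/T_j\le K_{j+1}^{-\bar s}$. Hence

$$a_0\lesssim\sum_{j=1}^J\eta_0\cdots\eta_{j-1}K_j^{-\bar s}+\eta_0\cdots\eta_J\lesssim n^{-\gamma}.$$

The bias of $\hat\Gamma$ is $O(h^\alpha+a_0)=O(n^{-\gamma})$.

*Variance.* For $i\in I_j$, let $u_j=\sup_{\mathbf x}E(Z_i^2\mid\mathbf X_i=\mathbf x)$. Then $u_J\lesssim1$. By (A.1), $\sup_{\mathbf x}E\hat\Delta_{j+1}(\mathbf x)^2\lesssim(K_{j+1}/n)u_{j+1}$. Since $q\ge2$, (3) gives $\eta_jK_{j+1}/n\le1$. Thus $u_j\lesssim1+u_{j+1}$, and all $u_j$ are bounded.

For a fixed function $g$, let $L_j(g)=n'^{-1}\sum_{i\in I_j}g(\mathbf X_i)Z_i/f(\mathbf X_i)$. Condition on the folds $I_{j+1},\dots,I_J$. The conditional variance of $L_j(g)$ has expectation $O(\|g\|_2^2/n)$. Its conditional mean is a constant plus $L_{j+1}\{P_{K_{j+1}}(g\bar A_j)\}$, where

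$$\bar A_j(\mathbf x)=E\{1-\Psi_{T_j}'(U)\mid\mathbf X=\mathbf x\}$$

is bounded. Backward induction gives $\operatorname{Var}L_j(g)\lesssim\|g\|_2^2/n$. Taking $j=0$ and $g=w$, we obtain $\operatorname{Var}\hat\Gamma\lesssim1/(nh)\le n^{-2\gamma}$. ∎

### A.3 Proof of Lemma 2

Write $\mathrm{pl}$ for a power of $\log n$ that may depend on $\iota$. For every sample, every $K$ and every $\mathbf x$, the retained observations satisfy

$$\frac1n\sum_i|P_K(\mathbf x,\mathbf X_i)|\lesssim\max(1,K/n)\log n.\tag{A.3}$$

Take two samples that differ in one observation. Their retained sets differ in $O(\log n)$ observations.

Let $\tilde m$ and $\tilde m'$ be the two pilots. Put $\|g\|_*=n\|g\|_1+\sum_i|g(\mathbf X_i)|$, where the sum runs over the observations retained in either sample. By (A.1) and (A.3), $\|P_{\sqrt n}(\cdot,\mathbf x')/n\|_*\lesssim\log n$. The score $\Psi_{n^\iota}$ is $O(n^\iota)$ and has a bounded derivative. So one update turns a distance $D=\|\tilde m-\tilde m'\|_*$ into a distance $O\{(D+n^\iota\log n)\log n\}$. At the end,

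$$\|\tilde m-\tilde m'\|_*\lesssim n^\iota\,\mathrm{pl}.$$

Expanding the cascade, $\hat\Gamma-\int w\tilde m$ is the sum, over $0\le j\le J$ and $(i_0,\dots,i_j)\in I_0\times\dots\times I_j$, of

$$\left\{\frac{w(\mathbf X_{i_0})}{n'f(\mathbf X_{i_0})}\prod_{a=1}^j\frac{P_{K_a}(\mathbf X_{i_{a-1}},\mathbf X_{i_a})}{n'f(\mathbf X_{i_a})}\right\}\ \Psi_{T_j}(U_{i_j})\prod_{a<j}\{1-\Psi'_{T_a}(U_{i_a})\}.\tag{A.4}$$

Call the first factor the weight. The remaining factor is $O(T_j)$, and is Lipschitz in each residual with constant $O(T_j)$.

Fix one observation, and sum the absolute weights of the tuples that contain it. Applying (A.3) outwards from its position, this sum is at most $n^{\ell_1+\dots+\ell_j}\,\mathrm{pl}/(nh)$. By (4), $n^{\ell_1+\dots+\ell_j}T_j=n^{t+\iota}$. The two estimates therefore differ by

$$O\left\{\frac{n^{t+\iota}\,\mathrm{pl}}{nh}\left(\log n+\|\tilde m-\tilde m'\|_*\right)+\frac{\|\tilde m-\tilde m'\|_1}h\right\}=O\left(\frac{n^{t+2\iota}\,\mathrm{pl}}{nh}\right).\qquad∎$$

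### A.4 The least favourable priors

In A.4 to A.6 we suppose that $\gamma:=\gamma_3<\min(\gamma_1,\gamma_2)$. Then $s<\gamma<1/2$. We take $h$, $t$, $t_j$ and $\ell_j$ as in Section 3.2, so that $0<t<\gamma$ and

$$nh\,n^{-\gamma-t}=n\varepsilon.\tag{A.5}$$

Fix $\iota>0$, put $r=n^{-\gamma-\iota}$, and choose $k\ge1$ with $t_k\le\iota/2$. From now on,

$$T_l=n^{t_l},\quad \eta_l=T_l^{-q}\quad(0\le l<k),\qquad T_k=1 .$$

For $0\le j\le i<k$, put $\ell_{ji}=(\vartheta t_j-qt_i)/s$. From (4), $\vartheta>q\ge2$ and $\varrho<1/2$, we get

$$\ell_{jj}=\ell_{j+1},\qquad \ell_k\le\ell_{ji}<\ell_a\ \ (1\le a\le j),\qquad \ell_{ji}\ge t_j\ \ (i>j).\tag{A.6}$$

Let $\mathbf z\in[0,1]^{d_*}$ be a block that attains $s$. Only $m_1$ and the component of this block will be nonzero. Let $\psi(\mathbf x)=\psi_0\{(x_1-x^\circ)/h\}$, where $\psi_0$ is smooth, supported in $[-1,1]$, with $0\le\psi_0\le1=\psi_0(0)$. We call $\{|x_1-x^\circ|\le h\}$ the *strip*.

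*Scales.* Choose a smooth $\varphi$ supported in $[-1,1]^{d_*}$ with $\sum_{c\in\mathbb Z^{d_*}}\varphi(\cdot-c)^2=1$. At scale $\ell$, put

$$\rho_\ell=n^{-(1+\ell)/d_*},\qquad \varphi_{\ell c}(\mathbf z)=\varphi(\mathbf z/\rho_\ell-c),\qquad R_\ell(\mathbf z,\mathbf z')=\sum_c\varphi_{\ell c}(\mathbf z)\varphi_{\ell c}(\mathbf z').$$

Distances between points are measured in the maximum norm of $\mathbf z$. Two points are *$\ell$-close* if their distance is at most $2\rho_\ell$. We have $R_\ell(\mathbf z,\mathbf z)=1$ and $|R_\ell|\le1$, and $R_\ell$ vanishes unless its arguments are $\ell$-close. A *sign field* at scale $\ell$ is a sum $\sum_c\pm\varphi_{\ell c}$ with independent fair signs. It is bounded and has covariance $R_\ell$.

*Patterns.* A pattern is a triple $p=(j,i,c)$ with $0\le j\le i<k$, such that the support of $\varphi_p:=\varphi_{\ell_{ji}c}$ meets the unit cube. Its *levels* are $0,\dots,j-1,i$. Let $\Omega_p$ be the set of points within distance $2k\rho_{\ell_{ji}}$ of that support. Each point lies in a bounded number of the sets $\Omega_p$.

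Each pattern has its own sign fields $\sigma_{p1},\dots,\sigma_{pj}$ at scales $\ell_1,\dots,\ell_j$, its own fair sign $\sigma_p$, and its own standard logistic variable $\xi_p$. Put $\sigma_{p0}=\psi$, and

$$\tau_{pl}=1_{\Omega_p}\,\sigma_{pl}\,\sigma_{p,l+1}\quad(l<j),\qquad \tau_{pi}=\sigma_{pj}\,\sigma_p\,\varphi_p .$$

For all other $l$, put $\tau_{pl}=0$.

*Errors.* With a small constant $v>0$, let

$$S_l(\mathbf x)=(1-2\eta_l)\prod_p\{1-v\eta_l\tau_{pl}(\mathbf x)\}\quad(0\le l<k),\qquad S_{-1}=1,\quad S_k=0 .$$

For small $v$ and large $n$, we have $\eta_l\le1-S_l\le3\eta_l$ for $0\le l<k$, so $S_l$ decreases with $l$. Given $\mathbf X=\mathbf x$, let $e$ be $N(0,v^2T_l^2)$ with probability $S_{l-1}(\mathbf x)-S_l(\mathbf x)$, for $0\le l\le k$. Then (A3) holds if $v$ is small enough.

Let $N_l$ be the density of $N(0,v^2T_l^2)$. Put $G_{-1}=N_0$ and $G_l=N_{l+1}-N_l$ for $0\le l<k$. The conditional error density is

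$$\sum_{l=-1}^{k-1}S_l(\mathbf x)\,G_l,\qquad\text{with }\ \|G_l'\|_1\lesssim1/T_{l+1}.$$

*Regression function.* Put

$$g(\mathbf z)=\sum_p\delta_p\,\xi_p\,\varphi_p(\mathbf z),\qquad \delta_p=\frac{r}{v^{j+1}\eta_0\cdots\eta_{j-1}\eta_i}.$$

Under prior $\theta\in\{0,1\}$, let $m=\theta r\psi+g$. Under prior 0, all the latent variables above are independent. Under prior 1, their law has the density

$$\prod_p\{1+\sigma_p\tanh(\xi_p/2)\}$$

with respect to prior 0. Under both priors, different patterns are independent and the $\xi_p$ are standard logistic.

By (4), $\delta_p\lesssim n^{-\iota}n^{-s(1+\ell_{ji})}$. With probability tending to one, $\max_p|\xi_p|\le\log^2n$. On this event the Hölder norms of $g$ and $r\psi$ tend to zero, so (A2) holds. The integral of $g$ against $f_{-1}$ is centred, with variance $O(n^{-1-2\iota})=o(r^2)$. Hence

$$\Gamma=\theta r+o_p(r)\quad\text{under prior }\theta.\tag{A.7}$$

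### A.5 The cumulants of the two priors are close

Let $\chi$ be a smooth function with $|\chi|\le1$, bounded derivatives, and $\chi(u)=u$ for $|u|\le1/2$. Consider the random intensity

$$\Lambda(\mathbf x,y)=2nf(\mathbf x)\sum_{l=-1}^{k-1}S_l(\mathbf x)\,G_l\{y-\chi(m(\mathbf x))\}.$$

With probability tending to one, $\chi(m)=m$ and $\Lambda/(2n)$ is the density of a law in $\mathcal P$. Let $\kappa_\nu^\theta(o_1,\dots,o_\nu)$ be the joint cumulant of $\Lambda(o_1),\dots,\Lambda(o_\nu)$ under prior $\theta$, where $o_a=(\mathbf x_a,y_a)$.

**Lemma 3.** *For each fixed $\nu\ge1$, $\|\kappa_\nu^1-\kappa_\nu^0\|_1\lesssim n\varepsilon\,n^{-\iota/2}$.*

*Proof.* Call two points *neighbours* if their distance is at most $(4k+2)\rho_{\ell_k}$. This bounds the diameter of every $\Omega_p$. The values of $\Lambda$ on two sets are independent if no point of one is a neighbour of a point of the other. So $\kappa_\nu^\theta$ vanishes unless the points form a *cluster*, by which we mean a set of diameter at most $C\rho_{\ell_k}$ for a suitable constant $C$.

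Write the cumulants as polynomials in the moments. Their difference is a sum of products, each of which contains one difference of moments. Integrating out a point that belongs to another factor costs $O(n\rho_{\ell_k}^{d_*})=O(1)$. It is therefore enough to prove the bound for differences of moments of each fixed order $\nu$, integrated over clusters.

We use the following counting rule. Suppose that a given point of the cluster lies in the strip. Suppose also that the ends of each edge $\mathsf e$ of a given forest on the points are $\ell_{\mathsf e}$-close. Then

$$n^\nu\times(\text{volume of these configurations})\lesssim nh\prod_{\mathsf e}n^{-\ell_{\mathsf e}}.\tag{A.8}$$

To see this, complete the forest to a spanning tree and integrate from the leaves towards the point in the strip.

*Step 1: linearization.* Apart from the factor $\prod_a2nf(\mathbf x_a)$, a moment is a sum of terms indexed by $(l_1,\dots,l_\nu)\in\{-1,\dots,k-1\}^\nu$. Fix these indices, and call $l_a$ the level of point $a$. The corresponding term is $E[Q\,\Phi(m(\mathbf x_1),\dots,m(\mathbf x_\nu))]$, where

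$$Q=\prod_aS_{l_a}(\mathbf x_a),\qquad \Phi(\mu_1,\dots,\mu_\nu)=\prod_aG_{l_a}\{y_a-\chi(\mu_a)\}.$$

Every derivative of $\Phi$ in $\mu$ is bounded in $L^1(d\mathbf y)$, uniformly in $\mu$, and $\|\partial_b\Phi\|_1\lesssim1/T_{l_b+1}$. Further, $Q$ is a constant times $\prod_pQ_p$, where

$$Q_p=\prod_{a:\,l_a\ge0}\{1-v\eta_{l_a}\tau_{pl_a}(\mathbf x_a)\}.$$

From now on, $E$ refers to prior 0. For the logistic law, $E\{\tanh(\xi/2)F(\xi)\}=EF'(\xi)$. Applying this to each $\xi_p$, the term under prior 1 equals

$$EQ\cdot\prod_p\Big(1+\sum_bw_{pb}\,\partial_b\Big)E\Phi(g+r\psi),\qquad w_{pb}=\delta_p\varphi_p(\mathbf z_b)\frac{E(\sigma_pQ_p)}{EQ_p}.\tag{A.9}$$

Here $g+r\psi$ stands for the vector of its values at the $\nu$ points. Only a bounded number of patterns have a nonzero $w_{pb}$. The term under prior 0 is $EQ\cdot E\Phi(g)$, and $0\le EQ\le1$.

Expand $Q_p$ into monomials, each of which selects some of the points. Change the sign of $\sigma_p$, and then of each field $\sigma_{pa}$, in turn. This shows two things.

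- A monomial contributes to $E(\sigma_pQ_p)$ only if it selects an odd number of points at every level of $p$.
- It contributes to $EQ_p$ only if it selects an even number at every level of $p$.

In the odd case, each individual sign in $\sigma_{pa}$ must still occur an even number of times. Hence the following event $\mathcal L_p$ holds: for each $a=1,\dots,j$, some two points from the $a$-th and $(a+1)$-th levels of $p$ are $\ell_a$-close, and some point lies in the strip.

It follows that $EQ_p\to1$ and $|w_{pb}|\lesssim r\,1_{\mathcal L_p}$. By (A.9), the difference of the two terms is

$$EQ\cdot\sum_b\Big\{r\psi(\mathbf x_b)+\sum_pw_{pb}\Big\}E\,\partial_b\Phi(g),\tag{A.10}$$

plus a remainder. The remainder is $O(r^2)$ in $L^1(d\mathbf y)$, and is zero if no point lies in the strip. By (A.8) it contributes $O(nhr^2)$, which is $O(nhr\,n^{-t})$ because $t<\gamma$.

*Step 2: reduction to chains.* Let $w_{pb}^*$ be obtained from $w_{pb}$ by replacing $EQ_p$ by 1, and keeping in $E(\sigma_pQ_p)$ only the monomials with exactly one point at each level of $p$.

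Every omitted monomial, in the numerator or in the denominator, has at least two extra points at some level. If that level is at most $j$, it carries an extra factor of order at most $\eta_j\le n^{-t_j}$. Otherwise the level is $i>j$, and two distinct points of level $i$ lie in the support of $\varphi_p$. Therefore

$$|w_{pb}-w_{pb}^*|\lesssim r\,1_{\mathcal L_p}\left(n^{-t_j}+1\{i>j\text{ and two points of level }i\text{ are }\ell_{ji}\text{-close}\}\right).$$

The pairs in $\mathcal L_p$ join consecutive levels, with one edge for each pair of consecutive levels. Together with one edge inside the last level, they form a forest. By (A.8), (4) and (A.6), these errors contribute

$$O\left(nhr\,n^{-(t-t_j)}n^{-t_j}\right)=O(nhr\,n^{-t}).$$

Now sum $w_{pb}^*$ over the cell index $c$. The result is $(-1)^{j+1}rV_{ji}$, where

$$V_{ji}=\sum_{a_0,\dots,a_j}\psi(\mathbf x_{a_0})\prod_{u=1}^jR_{\ell_u}(\mathbf z_{a_{u-1}},\mathbf z_{a_u})\cdot R_{\ell_{ji}}(\mathbf z_{a_j},\mathbf z_b).$$

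The sum runs over *chains* of points $a_0,\dots,a_j$ with levels $0,\dots,j-1,i$. The indicators of $\Omega_p$ have disappeared because, by (A.6), a contributing chain that ends in the support of $\varphi_p$ lies in $\Omega_p$. So the coefficient in (A.10) may be replaced by $r$ times

$$\psi(\mathbf x_b)+\sum_{0\le j\le i<k}(-1)^{j+1}V_{ji}.\tag{A.11}$$

*Step 3: cancellation.* Let $V_{ji}^\circ$ be the part of $V_{ji}$ with $a_j\ne b$. The part with $a_j=b$ is present only if $i=l_b$. Since $R_\ell(\mathbf z,\mathbf z)=1$ and $\ell_{j-1,j-1}=\ell_j$, that part equals $\psi(\mathbf x_b)$ for $j=0$, and $V^\circ_{j-1,j-1}$ for $1\le j\le l_b$.

The alternating signs in (A.11) therefore cancel $\psi(\mathbf x_b)$ when $l_b\ge0$, and they cancel all $V_{jj}^\circ$ with $j<l_b$. We bound each remaining term by (A.8) and (4), and include the factor $1/T_{l_b+1}$ from $\partial_b\Phi$. There are four cases.

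1. The term $\psi(\mathbf x_b)$, with $l_b=-1$, gives $nh/T_0=nh\,n^{-t}$.
2. A chain in $V_{ji}^\circ$ that contains $b$ has $l_b<j$. It gives at most $nh\,n^{-(t-t_j)}/T_j=nh\,n^{-t}$.
3. A chain in $V_{ji}^\circ$ with $i>j$ that does not contain $b$ gives at most $nh\,n^{-(t-t_j)-\ell_{ji}}\le nh\,n^{-t}$, by (A.6).
4. A chain in $V_{jj}^\circ$ with $j\ge l_b$ that does not contain $b$ gives at most $nh\,n^{-(t-t_{j+1})}/T_{j+1}\le nh\,n^{-t+t_k}$.

The total is $O(nhr\,n^{-t+t_k})$. By (A.5) and $t_k\le\iota/2$, this is $O(n\varepsilon\,n^{-\iota/2})$. ∎

### A.6 Removing the discrepancy by contamination

**Lemma 4.** *For $\theta=0,1$, there is a random finite measure $\Lambda_c^\theta$, independent of $\Lambda$, whose total mass is at most $n\varepsilon$ with probability tending to one, and which has the following property. Take a Poisson process with intensity $\Lambda+\Lambda_c^\theta$, and average its law over $\Lambda_c^\theta$ and over prior $\theta$. The total variation distance between the two resulting laws tends to zero.*

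*Proof.* We work with finite signed measures on the space of finite point configurations, with multiple points allowed. With superposition as product and the total variation norm, they form a commutative Banach algebra. Its unit is the point mass $\delta_\emptyset$ at the empty configuration. Put $[o]=\delta_{\{o\}}-\delta_\emptyset$, which has norm 2. The Poisson law with intensity $\lambda$ is $\exp\int[o]\,\lambda(do)$.

We use the following inequality of Féray, Méliot and Nikeghbali (2016, Chapter 9). Let $\nu$ random variables be bounded by one. Let a graph on them be such that any two disjoint subfamilies with no edge between them are independent. Then their joint cumulant is at most $2^{\nu-1}$ times the number of spanning trees of the graph, in absolute value.

We have $\Lambda(\mathbf x,y)\lesssim n\bar N(y)$, where $\bar N(y)=\sum_l\sup_{|\mu|\le1}N_l(y-\mu)$ has a bounded integral. Apply the inequality to the neighbour graph. There are $\nu^{\nu-2}$ trees on $\nu$ points, so

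$$\|\kappa_\nu^\theta\|_1/\nu!\le Cn\,(Cn^{-\ell_k})^{\nu-1},\tag{A.12}$$

with $C$ independent of $\nu$. Hence the series

$$H^\theta=\sum_{\nu\ge1}\frac1{\nu!}\int[o_1]\cdots[o_\nu]\,\kappa_\nu^\theta(o_1,\dots,o_\nu)\,do_1\cdots do_\nu$$

converges absolutely. By the relation between moments and cumulants, the uncontaminated mixed Poisson law under prior $\theta$ is $\exp H^\theta$. Choose $\nu_0>1/\ell_k$. By (A.12), the terms with $\nu>\nu_0$ have total norm $o(1)$.

Put $u=n^{-\iota/(4\nu_0)}$, and take an integer $\nu_1>4\nu_0/\iota$. Choose $b_0,\dots,b_{\nu_1}$ such that $\sum_ab_aa^j=1\{j=1\}$ for $0\le j\le\nu_1$. The exponential series gives

$$[o]=u^{-1}\sum_{a=0}^{\nu_1}b_a\exp(au[o])+O(u^{\nu_1}).$$

Each $\exp(au[o])$ is a Poisson law. The linear combination has total mass zero, because $\sum_a b_a=0$.

Substitute this in the terms of $H^1-H^0$ with $\nu\le\nu_0$, and separate the positive and the negative coefficients. By Lemma 3,

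$$H^1-H^0=\Pi_1-\Pi_0+\mathcal E,\qquad \|\mathcal E\|=o(1)+O(nu^{\nu_1})=o(1).$$

Here $\Pi_0$ and $\Pi_1$ are positive mixtures of Poisson laws whose intensities have mass at most $\nu_0\nu_1u\le1$. They have the same total mass, namely

$$\mu\lesssim u^{-\nu_0}\,n\varepsilon\,n^{-\iota/2}=n\varepsilon\,n^{-\iota/4}.$$

It follows that

$$e^{H^1}\,e^{\Pi_0-\mu\delta_\emptyset}=e^{H^0}\,e^{\Pi_1-\mu\delta_\emptyset}\,e^{\mathcal E}.$$

The measure $e^{\Pi_{1-\theta}-\mu\delta_\emptyset}$ is the law of a Poisson process with a random intensity $\Lambda_c^\theta$. This intensity is the sum of a Poisson($\mu$) number of independent measures, each of mass at most one. By Markov's inequality, its mass is at most $n\varepsilon$ with probability tending to one. Since $\|e^{\mathcal E}-\delta_\emptyset\|\to0$, the lemma follows. ∎

### A.7 Proof of Theorem 2

*Upper bound.* Let $0<\gamma<\gamma^*(\zeta)$. Then $\gamma<\gamma_1$ and

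$$\gamma(1+1/\alpha)+(\gamma-s)_+/\vartheta<\zeta .$$

Use the geometric schedule with a small $\iota$. By Lemma 2, replacing $n\varepsilon$ observations changes $\hat\Gamma$ by at most $n^{-\zeta+t+3\iota+\gamma/\alpha}\le n^{-\gamma}$. Lemma 1 then gives $\mathcal R_n^R\lesssim n^{-\gamma}$.

By Markov's inequality, a sample from model (H) with exponent $\zeta$ is, with probability tending to one, a permitted sample in model (R) with any exponent $\zeta'<\zeta$. The function $\gamma^*$ is continuous. So the upper bound passes from (R) to (H). For the same reason, it is enough to prove the lower bound in (H), with $1/4$ replaced by any constant below $1/2$.

*The exponents $\gamma_1$ and $\gamma_2$.* Take normal errors with a small fixed variance. Compare $m=0$ with $m=c\,h^\alpha\psi$, where $c$ is a small constant and $h$ is for the moment free. The two laws have Kullback–Leibler divergence $O(c^2h^{2\alpha+1})$ and total variation distance $O(c\,h^{\alpha+1})$.

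The choice $h=n^{-1/(2\alpha+1)}$ gives the lower bound of order $n^{-\gamma_1}$. With $h=\varepsilon^{1/(\alpha+1)}$, the two laws are within distance $\varepsilon$, so they have a common contaminated version. This gives the lower bound of order $n^{-\gamma_2}$.

*The exponent $\gamma_3$.* We may suppose that $\gamma_3<\min(\gamma_1,\gamma_2)$. Consider the processes of Lemma 4. Their intensities have mass at least $2n$, so they have at least $n$ points with probability tending to one. Select $n$ of the points at random.

Given the intensity, the selected points are independent draws from the normalized intensity. With probability tending to one, this law has the form $(1-\varepsilon')P+\varepsilon'Q$ with $P\in\mathcal P$ and $\varepsilon'\le\varepsilon$. It therefore belongs to model (H).

By Lemma 4, the sum of the two error probabilities of any test of $\theta$ is at least $1-o(1)$. By (A.7), an estimator with error at most $r/4$, with probability at least some constant above $1/2$, would give a test that contradicts this. Hence $\mathcal R_n^H\ge n^{-\gamma_3-\iota}/4$ for large $n$. Finally, $\iota>0$ was arbitrary. ∎

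### A.8 Proof of Theorem 1

Part (i) follows from Lemmas 1 and 2.

For part (ii), put $\zeta_0=\gamma(1+1/\alpha)+t$. Then $\gamma^*(\zeta_0)=\gamma$, and $\gamma^*(\zeta)<\gamma$ for $\zeta<\zeta_0$. Suppose that $\operatorname{Sen}(\hat\Gamma)\le n^{t-c}/(nh)$ along a subsequence, for some $c\in(0,\zeta_0)$. Replacing $n^{1-(\zeta_0-c)}$ observations then changes $\hat\Gamma$ by at most $n^{-\gamma}$. So $\mathcal R_n^R\le n^{-\gamma+o(1)}$ along that subsequence, for $\zeta=\zeta_0-c$. This contradicts Theorem 2. ∎

### A.9 Proof of Theorem 3

Let $0<\gamma<\min(\gamma_1,\gamma_2,\gamma_3')$, and put $t'=(\gamma-s)_+/(q+2s)$. Then $\gamma(1+1/\alpha)+t'<\zeta$. Take

$$T_j=n^{t'+\iota}\ \text{ for all }j,\qquad K_1=n^{1+2t'},\qquad K_j=n\ \text{ for }j\ge2 .$$

If $t'>0$, then $s<1/2$, $qt'+s(1+2t')=\gamma$ and $2qt'+s\ge\gamma$. So (3) holds, as it does if $t'=0$. Lemma 1 therefore applies to the uncontaminated sample.

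The contaminated sample has the same regressors, so trimming may again be ignored. Let $\tilde m'$ and $\hat\Gamma'$ be computed from it. By (A.1) and the independence of the folds, one pilot update turns $D=E\|\tilde m-\tilde m'\|_1$ into $O(D+\varepsilon n^\iota)$. At the end, $D\lesssim\varepsilon n^\iota$.

Now take expectations in (A.4), integrating the kernels by means of (A.1). This gives

$$E|\hat\Gamma-\hat\Gamma'|\lesssim h^{-1}n^{t'+\iota}(\varepsilon+D)\lesssim n^{\gamma/\alpha+t'+2\iota-\zeta}\le n^{-\gamma}$$

for small $\iota$, which proves the bound.

Finally, (2) gives $\vartheta=q+qs/\vartheta<q+2s$. So $\gamma_3'$ puts more weight on $\gamma_2$ than $\gamma_3$ does. If $\gamma_3<\gamma_2$, then $s<\gamma_2$, and hence $\gamma_3'>\gamma_3$. ∎
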